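\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\grd}{\gamma_{\rm gr}}
\newcommand{\mr}{\mathrm{mr}}
\newcommand{\Kc}{\overline{K_{n,r}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}

\journal{}

\begin{document}

\begin{frontmatter}

\title{A quantum Baranyai theorem for large ground sets and the rank bounds of Kneser graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{Grundy domination number} of a graph is at most the rank of any matrix whose nonzero entries describe its closed neighborhoods. On the Kneser graph $K_{n,r}$, such a rank can be as small as the independence number $d=\binom{n-1}{r-1}$ only if the Haemers bound equals $d$. Baranyai's theorem gives this equality when $r$ divides $n$.
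We prove that divisibility is not needed when $r\ge2$ and $n\ge r^c$, where $c$ is an absolute constant. In that range, the $r$-subsets of an $n$-set can be given vectors of $\R^d$ so that the subsets through each point receive an orthonormal basis. In the same range, the complement of $K_{n,r}$ has quantum chromatic number $d$, and the Haemers bound of $K_{n,r}$ is $d$ over every field whose characteristic does not divide $r$. As a consequence, the real rank bound for the Grundy domination number is tight there up to an additive term $2\binom{2r}{r}$. The statements on real vectors and quantum colorings are false for $2r<n<3r$. The proof solves an integer program whose columns are built from small Kochen--Specker configurations.
\end{abstract}

\end{frontmatter}

\section{Introduction} \label{SINTRO}

Rank bounds are among the few general tools for certifying that a dominating sequence is as long as possible. A sequence of vertices of a graph is \emph{legal} if each of its terms dominates a vertex that the earlier terms leave undominated, and the \emph{Grundy domination number} is the maximum length of a legal sequence \cite{BGMRR}. Every legal sequence determines a nonsingular triangular submatrix in any matrix with the pattern of the closed neighborhoods. Hence, the rank of such a matrix is an upper bound \cite{LIN}.

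How good is this bound on Kneser graphs? The vertices of $K_{n,r}$ are the $r$-subsets of $[n]\doteq\{1,\ldots,n\}$, and its edges join disjoint subsets. The subsets through a given point form an independent set, and thus a legal sequence, of size
$$d\doteq\binom{n-1}{r-1}.$$
Bre\v{s}ar, Kos and Torres \cite{BKT} proved that this sequence is optimal when $n$ is large compared to $r$. Camp\^elo and Sever\'in \cite{CS} conjectured, from their experiments, that $n\ge3r$ suffices. The upper bounds they could compute are far from $d$. For $K_{9,3}$, for instance, their bound is 50 while $d=28$.

A matrix certifying the value $d$ must have rank $d$, a nonzero diagonal, and a zero at every pair of distinct intersecting sets. The least rank allowed by the last two conditions is the \emph{Haemers bound} of $K_{n,r}$ \cite{HAEMERS}. If $r$ divides $n$, Baranyai's theorem \cite{BARANYAI} splits the $r$-sets into $d$ perfect matchings, and the block matrix of this partition shows that the Haemers bound is $d$. If $r$ does not divide $n$, there is no perfect matching at all. A partition into matchings then needs at least $\binom nr/\lfloor n/r\rfloor$ classes, which for fixed $r$ exceeds $d$ by a term of order $n^{r-2}$.

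Two small cases show what may happen without divisibility. The Petersen graph $K_{5,2}$ has $d=4$, and its real Haemers bound is larger. On the other hand, the 21 edges of the complete graph $K_7$ need seven colors, but they can be given vectors of $\mathbb{C}^6$ so that the edges at each vertex receive an orthonormal basis \cite{LBPC}. Our main result says that the second behavior is the rule, for every $r$, once $n$ exceeds a fixed power of $r$. The parameters are defined in Subsection \ref{SDEFS}.

\begin{thm} \label{MAIN}
There is an absolute constant $c$ such that the following statements hold for all $r\ge2$ and $n\ge r^c$.
\begin{enumerate}
\item[(a)] The $r$-subsets of $[n]$ can be given vectors of $\R^d$ so that, for each $i\in[n]$, the subsets containing $i$ receive an orthonormal basis. That is, $\Kc$ has real orthogonal rank $d$.
\item[(b)] The quantum chromatic number of $\Kc$ is $d$, and it is attained by projections acting on $\R^{3r}$.
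\item[(c)] The Haemers bound of $K_{n,r}$ is $d$ over every field whose characteristic does not divide $r$.
\end{enumerate}
\end{thm}

Parts (a) and (b) are versions of Baranyai's theorem with no divisibility hypothesis. Both are false for $2r<n<3r$, which is exactly the range left out of the conjecture in \cite{CS}. The conclusion of (c) is false whenever the characteristic divides $r$ but not $n$. For Grundy domination, (a) implies that the real rank bound is at most $d+2\binom{2r}{r}$ when $n\ge r^c$.

The closest earlier results concern $r=2$. Lison\v{e}k \cite{LISONEK} extended the example on $K_7$ to an infinite family of odd complete graphs by means of complex Hadamard matrices. Cui, Man\v{c}inska, Nezhadi and Roberson \cite{CMNR} proved that $K_n$ has a quantum perfect matching for odd $n\ge7$; such a matching plays the role of a single color in (b). We know of no earlier instance of (a) or (b) with $r\ge3$, $n>2r$ and $r\nmid n$. The Lov\'asz number of $K_{n,r}$ is always $d$ \cite{LOVASZ79}, but this gives no upper bound on the above parameters. The opposite pattern, with zeros at disjoint pairs, is studied in \cite{HAVIV,HUTANG}.

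When $r\nmid n$, the vectors in (a) form a Kochen--Specker configuration: choosing exactly one vector from each basis is impossible, by counting modulo $r$. They therefore give a finite-dimensional operator solution of an inconsistent linear system over $\Z_r$. For $r>2$, the existence of such systems was posed as a problem by Slofstra and Zhang \cite{SZ}, who report a solution announced by van Dobben de Bruyn. Ciardo \cite{CIARDO} and Frembs \cite{FREMBS} recently obtained such systems from versions of Gleason's theorem for group-valued measures. The configurations of lines in Section \ref{SSMALL} are a dual form of this phenomenon, for which we claim no priority. We construct them directly because we need real vectors and polynomial size. Our main step is to assemble small configurations so that every $r$-set is used exactly once and no dimension is wasted.

In Section \ref{SRANK}, we relate Theorem \ref{MAIN} to Grundy domination and prove the obstructions mentioned above. In Section \ref{SSMALL}, we build the small configurations. In Section \ref{SFORM}, we model their assembly as an integer program, which is solved in Section \ref{SSOLVE}. Section \ref{SCONCLU} lists what remains open.

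\subsection{Definitions and notation} \label{SDEFS}

Throughout, $r\ge2$ and $n>2r$. Let $G=(V,E)$ be a simple graph and $C\subseteq V$. As in \cite{CS}, $N\la v\ra$ is the closed neighborhood of $v$ if $v\in C$, and the open one otherwise. Then, $\grd(G;C)$ is the maximum length of a sequence $(v_1,\ldots,v_t)$ in which each $N\la v_i\ra$ has an element outside $N\la v_1\ra\cup\cdots\cup N\la v_{i-1}\ra$. The Grundy domination number is $\grd(G;V)$. For a field $\F$, we use four more parameters.
\begin{itemize}
\item The \emph{minimum rank} $\mr^\F(G;C)$ is the least rank of a symmetric matrix $M\in\F^{V\times V}$ such that $M_{uv}\ne0$ if and only if $u\in N\la v\ra$.
\item The \emph{Haemers bound} $h^\F(G)$ is the least rank of a matrix $M\in\F^{V\times V}$ with unit diagonal and with $M_{uv}=0$ for all distinct nonadjacent $u,v$.
\item The \emph{real orthogonal rank} $\xi(G)$ is the least $D$ for which the vertices can be given unit vectors of $\R^D$, orthogonal for adjacent vertices.
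\item The \emph{quantum chromatic number} $\chi_q(G)$ \cite{CMNSW} is the least $D$ for which there are orthogonal projections $P_{v,1},\ldots,P_{v,D}$, $v\in V$, on a nonzero finite-dimensional Hilbert space, with $\sum_aP_{v,a}=I$ for all $v$ and $P_{u,a}P_{v,a}=0$ for all $uv\in E$ and all colors $a$.
\end{itemize}
The $d$ sets through a point show that $\grd(K_{n,r};V)$, $h^\F(K_{n,r})$, $\xi(\Kc)$ and $\chi_q(\Kc)$ are all at least $d$.

An \emph{$r$-graph} $H$ consists of a set of points and a finite list of $r$-subsets, called edges; repeated edges are allowed. It is \emph{$D$-regular} if every point lies in $D$ edges. The graph $L(H)$ has the edges of $H$ as vertices, two of them being adjacent if they share a point. We write $G\to G'$ if there is a graph homomorphism from $G$ to $G'$. The set of nonnegative integers is $\Z_+$.

\section{Rank bounds on Kneser graphs} \label{SRANK}

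The argument of \cite{LIN} works for any $C$ and any field. If $u_i\in N\la v_i\ra$ lies in no earlier neighborhood, then the rows $u_i$ and the columns $v_i$ form a triangular submatrix with nonzero diagonal. Therefore,

\begin{obs} \label{LINBOUND}
For every graph $G$, set $C\subseteq V$ and field $\F$, $\grd(G;C)\le\mr^\F(G;C)$.
\end{obs}

\subsection{Obstructions}

The next result shows why Theorem \ref{MAIN} needs hypotheses on $n$ and on the field.

\begin{prop} \label{OBSTR}
The inequality $h^\F(K_{n,r})>d$ holds in the following cases: (i) the characteristic of $\F$ divides $r$ but not $n$, or (ii) $n<3r$ and $n-2r\ne0$ in $\F$. Moreover, if $n<3r$, then $\xi(\Kc)>d$ and $\chi_q(\Kc)>d$.
\end{prop}
\begin{proof}
Suppose that one of these parameters equals $d$. We claim that there are idempotent matrices $P_A$, over the corresponding field, such that
\begin{equation} \label{QPM}
P_AP_B=0~~\text{if $A\ne B$ and $A\cap B\ne\emptyset$},\qquad \sum_{A\ni i}P_A=I~~\text{for all $i\in[n]$}.
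\end{equation}
If $h^\F(K_{n,r})=d$, factor an optimal matrix as $M_{AB}=w_A^\top v_B$ with vectors of $\F^d$, and take $P_A\doteq v_Aw_A^\top$. This also covers $\xi$, through the Gram matrix. In a quantum coloring with $d$ colors, the $d$ matrices $\sum_{A\ni i}P_{A,a}$ are projections that add up to $dI$. So each of them is $I$, and we take $P_A\doteq P_{A,1}$.

Let $Q\doteq\sum_AP_A$. Summing \eqref{QPM} over $i$ gives $rQ=nI$, which is impossible in case (i). Now, let $n<3r$ and $A\cap B=\emptyset$. Every $r$-set meets $A$ or $B$, so $P_AQP_B=2P_AP_B$, that is, $(n-2r)P_AP_B=0$. Hence, $P_AP_B=0$ for all $A\ne B$. Taking $i\notin A$, we get $P_A=P_A\sum_{B\ni i}P_B=0$ for every $A$, which contradicts \eqref{QPM}.
\end{proof}

\subsection{Matrices with the pattern of the closed neighborhoods}

Scaling rows shows that $h^\F(G)\le\mr^\F(G;V)$. In the other direction, the Gram matrix of an orthogonal representation may vanish on some edges. On Kneser graphs, these entries can be filled at a cost that does not depend on $n$. We use the determinants from Lov\'asz's proof of the set-pairs inequality \cite{LOVASZ77}.

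\begin{prop} \label{FILL}
$\mr^\R(K_{n,r};V)\le\xi(\Kc)+2\binom{2r}{r}$.
\end{prop}
\begin{proof}
Let $R_{AB}$ be the determinant whose columns are $(1,i,\ldots,i^{2r-1})^\top$, first for $i\in A$ and then for $i\in B$, each in increasing order. It is nonzero exactly when $A\cap B=\emptyset$. By Laplace expansion, $R$ has rank at most $\binom{2r}{r}$, and $R^\top=(-1)^rR$. If $r$ is odd, multiply each $R_{AB}$ by $\lambda_A-\lambda_B$, where the $\lambda_A$ are distinct reals. This makes $R$ symmetric, keeps its pattern and at most doubles its rank. If $M$ is the Gram matrix of an optimal representation of $\Kc$, then $M+\varepsilon R$ has the required pattern for all but finitely many $\varepsilon$.
\end{proof}

Together with Theorem \ref{MAIN} (a), this gives:

\begin{cor}
If $n\ge r^c$, then $d\le\grd(K_{n,r};V)\le\mr^\R(K_{n,r};V)\le d+2\binom{2r}{r}$.
\end{cor}

The additive term disappears when the characteristic is suitably related to $n$. The following result applies to some prime unless $n-2r$ divides the least common multiple of $1,\ldots,r-1$. It is not used in the proof of Theorem \ref{MAIN}.

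\begin{prop} \label{CHARP}
Let $q\ge r$ be a power of a prime $p$. If $q$ divides $n-2r$, then $\mr^{\F_p}(K_{n,r};V)=\grd(K_{n,r};V)=d$.
\end{prop}
\begin{proof}
Let $M_{AB}\doteq\binom{|A\cap B|-1}{r-1}$. This entry is $1$ if $A=B$, $(-1)^{r-1}$ if $A\cap B=\emptyset$, and $0$ otherwise. Listing first the $d$ sets that contain the point $n$, we have $M=\left(\begin{smallmatrix}I&X\\X^\top&Y\end{smallmatrix}\right)$. If $A$ and $B$ avoid that point, $(X^\top X)_{AB}$ counts the sets through it that miss $A\cup B$, so
$$(X^\top X)_{AB}=\binom{n-2r+|A\cap B|-1}{r-1}.$$
Since $(1+t)^q=1+t^q$ in $\F_p[[t]]$ and $q\ge r$, the coefficient of $t^{r-1}$ in $(1+t)^e$ depends only on the integer $e$ modulo $q$. Thus, $X^\top X=Y$ over $\F_p$, and $M$ has rank $d$. Observation \ref{LINBOUND} finishes the proof.
\end{proof}

\section{Small regular hypergraphs} \label{SSMALL}

If a $D$-regular $r$-graph has a proper edge coloring with $D$ colors, then $r$ divides its number of points. In this section, we show that small $r$-graphs escape this restriction when colors are replaced by lines, idempotents or projections.

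\subsection{Frames and exchanges}

Fix a positive integer $D$ and a possibly infinite simple graph $\Gamma$. A \emph{frame} is a clique of $\Gamma$ with $D$ vertices. We work in the free abelian group with a generator $[x]$ for each vertex $x$, and identify a clique with the sum of its generators. An \emph{exchange} is a difference of two frames. We write $\alpha\sim_t\beta$ if $\alpha-\beta$ is congruent modulo $r$ to a sum of at most $t$ exchanges. These relations can be reversed, and they can be added or chained by adding their indices.

\begin{prop} \label{GADGET}
Let $t\ge1$, and let $B_0=\{x_1,\ldots,x_D\}$ be a frame with $[x_j]\sim_t[x_1]$ for all $j$. Let $n'\in\{1,\ldots,r\}$ satisfy $r\mid n'D$. Then, there is a list of $\nu$ frames whose sum is $0$ modulo $r$, where $1\le\nu\le rDt$ and $\nu\equiv n'\pmod r$. Moreover, there is a $D$-regular $r$-graph $H$ with $\nu$ points such that $L(H)\to\Gamma$.
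\end{prop}
\begin{proof}
There are frames $B_i,B'_i$ such that $B_0\equiv D[x_1]+\sum_{i=1}^{t'}(B_i-B'_i)$, with $t'\le(D-1)t$. Hence,
$$n'B_0+\sum_{i=1}^{t'}\bigl((r-n')B_i+n'B'_i\bigr)\equiv n'D[x_1]\equiv0\pmod r.$$
The l.h.s.~is a sum of $\nu\doteq n'+rt'\le rDt$ frames.

Take the $\nu$ members of this list as the points of $H$. For each vertex $x$ of $\Gamma$, split the members that contain $x$ into groups of size $r$, and make each group an edge with label $x$. The edges through a point carry the $D$ vertices of its frame, once each. So $H$ is $D$-regular, and the labels define a homomorphism.
\end{proof}

\subsection{Three families of graphs}

We apply Proposition \ref{GADGET} to the following graphs, one for each part of Theorem \ref{MAIN}.
\begin{itemize}
\item The vertices of $\Omega_D$ are the lines through the origin of $\R^D$. Orthogonal lines are adjacent.
\item The vertices of $\Pi_D$ are the tuples $(P_1,\ldots,P_D)$ of orthogonal projections on $\R^{3r}$ with sum $I$. Two tuples $P,Q$ are adjacent if $P_aQ_a=0$ for all $a$.
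\item The vertices of $\Lambda_D^\F$ are the idempotent matrices of rank one in $\F^{D\times D}$. Two of them, $P$ and $Q$, are adjacent if $PQ=QP=0$.
\end{itemize}
Two cliques of $\Omega_D$ with the same span can be completed to frames by the same lines, so their difference is an exchange. The same holds for two cliques of $\Lambda_D^\F$ with the same matrix sum $E$, by splitting $I-E$ into idempotents of rank one.

\begin{prop} \label{LINES}
If $D\ge r+3$, then $[x]\sim_{6(r+1)}[x']$ for any two vertices of $\Omega_D$.
\end{prop}
\begin{proof}
We name lines by spanning vectors, with $x$ and $x'$ of unit length. Choose $z_0,\ldots,z_r$ orthogonal to both, with $z_i\cdot z_i=2r-1$ and $z_i\cdot z_j=-1$ for $i\ne j$. They exist because this Gram matrix has eigenvalues $2r$ and $r-1$.

For an $r$-subset $S$ of $\{0,\ldots,r\}$, let $z_S\doteq\sum_{i\in S}z_i$, and let $Z_S$ be the clique given by an orthogonal basis of the span of $\{z_i-z_j:i,j\in S\}$. The vector $z_S$ has length $r$ and is orthogonal to that span. For each fixed sign, the vectors $z_i\pm x$, $i\in S$, are pairwise orthogonal and span the same space as $Z_S$ together with $z_S\pm rx$. Also, $z_S+rx$ and $z_S-rx$ are orthogonal and span the same plane as $z_S$ and $x$. These three exchanges give
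$$\sum_{i\in S}\bigl([z_i+x]+[z_i-x]\bigr)\sim_3 2Z_S+[z_S]+[x].$$
Add this relation over the $r+1$ sets $S$. Each $i$ lies in $r$ of them, so the l.h.s.~vanishes modulo $r$, and
$$0\sim_{3(r+1)}[x]+\sum_S\bigl(2Z_S+[z_S]\bigr).$$
The same relation holds for $x'$, with the same last sum. Subtract one from the other.
\end{proof}

For a color $a$, let $\hat a$ be the vertex of $\Pi_D$ with $P_a=I$. The vertices $\hat1,\ldots,\hat D$ form a frame.

\begin{prop} \label{PROJ}
If $D\ge3$, then $[\hat a]\sim_{162r^4}[\hat b]$ in $\Pi_D$ for any two colors $a,b$.
\end{prop}
\begin{proof}
By symmetry, let $a=1$ and $b=2$. For a projection $P$, define
$$\mu(P)\doteq[(P,I-P,0,\ldots,0)]-[\hat2].$$
Let $P,Q$ be projections with $PQ=0$. A word $ijl$ of three colors denotes the tuple obtained from $(0,\ldots,0)$ by adding $P$, $Q$ and $I-P-Q$ to the entries $i$, $j$ and $l$, respectively. Words that differ in all three positions are adjacent. The cliques $\{112,233\}$ and $\{212,133\}$ use the same two colors in each position, so they can be completed to frames by the same $D-2$ words. The same is true of $\{222,133\}$ and $\{122,233\}$. Adding both exchanges gives $[112]+[222]\sim_2[122]+[212]$, that is,
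$$\mu(P+Q)\sim_2\mu(P)+\mu(Q).$$
Consequently, $\mu(I)\sim_{6r}\sum_{x\in B}\mu(P_x)$ for every frame $B$ of $\Omega_{3r}$, where $P_x$ is the projection onto the line $x$.

Propositions \ref{GADGET} and \ref{LINES}, applied to $\Omega_{3r}$ with $n'=1$, give a list of $\nu\le18r^2(r+1)\le27r^3$ frames, with $\nu\equiv1\pmod r$, in which every line occurs a multiple of $r$ times. Summing over this list, we obtain $\mu(I)\sim_{162r^4}0$. Finally, $\mu(I)=[\hat1]-[\hat2]$.
\end{proof}

\begin{prop} \label{IDEM}
Let $D\ge3$ and $r\ne0$ in $\F$. If $e_1,\ldots,e_D$ is the standard basis, then $[e_ie_i^\top]\sim_{6r}[e_je_j^\top]$ in $\Lambda_D^\F$ for all $i\ne j$.
\end{prop}
\begin{proof}
First, consider distinct vertices $xw^\top$ and $x'w^\top$, and let $v\doteq(x'-x)/r$. Then, $w^\top v=0$. For $y$ with $w^\top y=1$, put $\beta(y)\doteq[(y+v)w^\top]-[yw^\top]$. If $u^\top v=1$ and $u^\top y=0$, then
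$$\{(y+v)w^\top,~v(u-w)^\top\}\quad\text{and}\quad\{yw^\top,~vu^\top\}$$
are cliques with the same matrix sum. So $\beta(y)\sim_1[vu^\top]-[v(u-w)^\top]$. If $y,y',v$ are linearly independent, a single $u$ serves for both $y$ and $y'$, and thus $\beta(y)\sim_2\beta(y')$. As $D\ge3$, there is $y'$ outside the span of $x$ and $v$ with $w^\top y'=1$. Therefore,
$$[x'w^\top]-[xw^\top]=\sum_{l=0}^{r-1}\beta(x+lv)\sim_{2r}r\beta(y')\equiv0.$$
By transposition, the same holds for two vertices with a common left factor. Apply this to the three steps of the sequence $e_ie_i^\top$, $(e_i+e_j)e_i^\top$, $(e_i+e_j)e_j^\top$, $e_je_j^\top$.
\end{proof}

From now on, let
$$\DD\doteq\{D\in\Z:3r\le D<6r,~r\mid nD\}.$$
Note that $3r\in\DD$. Proposition \ref{GADGET}, with $n'\equiv n\pmod r$, yields:

\begin{cor} \label{SMALL}
Let $D\in\DD$, and let $\Gamma_D$ be $\Omega_D$, $\Pi_D$ or, if $r\ne0$ in $\F$, $\Lambda_D^\F$. There is a $D$-regular $r$-graph $H_D$ with $L(H_D)\to\Gamma_D$ whose number of points is positive, at most $1000r^6$, and congruent to $n$ modulo $r$.
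\end{cor}

\section{Integer programming formulation} \label{SFORM}

The passage from the small $r$-graphs to the complete one is purely combinatorial. This section and the next one prove the following statement.

\begin{thm} \label{ASSEMBLY}
Let $\nu\ge r^2$ be an integer and $n\ge(32\nu)^{16}$. For each $D\in\DD$, let $H_D$ be a $D$-regular $r$-graph with $\nu_D$ points, where $1\le\nu_D\le\nu$ and $\nu_D\equiv n\pmod r$. Then, the $r$-subsets of $[n]$ can be partitioned into $r$-graphs $C_1,\ldots,C_\ell$ such that $L(C_j)\to L(H_{D_j})$ for some $D_1,\ldots,D_\ell\in\DD$ with $D_1+\cdots+D_\ell=d$.
\end{thm}

Let $k\doteq32\nu$, and let $m$ be the largest integer such that $m\equiv1\pmod r$ and $(k+1)m\le n$. Split $[n]$ into \emph{classes} $Y_0,\ldots,Y_k$ of sizes $n_0\doteq n-km$ and $n_1=\cdots=n_k\doteq m$. From $k^{16}\le n<(k+1)(m+r)$, we get
\begin{equation} \label{SIZES}
k\ge32r^2,\qquad m\ge rk^{14},\qquad m\le n_0\le2m.
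\end{equation}

The \emph{type} of an $r$-set $A$ is the vector $\tau$ with $\tau_s\doteq|A\cap Y_s|$ for $s=0,\ldots,k$. The set and its type are \emph{transversal} if all $\tau_s\le1$. For instance, when $r=2$, a type is a pair of possibly equal classes, and it is transversal if they differ. Let $\TT$ be the set of types, and let $b_\tau$ be the number of $r$-sets of type $\tau$. Then,
\begin{equation} \label{COUNTS}
T\doteq|\TT|=\binom{k+r}{r}\le k^r,\qquad b_\tau=\prod_{s=0}^k\binom{n_s}{\tau_s}\ge(m/r)^r.
\end{equation}
A vector $y\in\R^\TT$ is \emph{regular of degree $\delta$} if
\begin{equation} \label{REG}
\sum_{\tau\in\TT}\tau_sy_\tau=\delta n_s,\qquad\forall~~s=0,\ldots,k.
\end{equation}
In that case, its entries add up to $\delta n/r$. The vector $b$ is regular of degree $d$.

A \emph{perfect matching} of a set is a partition of it into $r$-sets. For $D\in\DD$, a \emph{factor of degree $D$} consists of:
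\begin{itemize}
\item an injection $\varphi$ from the points of $H_D$ to $\{1,\ldots,k\}$,
\item for each edge $e$ of $H_D$, a perfect matching of $\bigcup_{i\in e}Y_{\varphi(i)}$ made of transversal sets,
\item a list of $D$ perfect matchings of $X\doteq[n]\setminus\bigcup_iY_{\varphi(i)}$, called the \emph{free} matchings.
\end{itemize}
The same $r$-set may occur in several of these matchings. Any injection $\varphi$ extends to a factor, since $|X|=n-\nu_Dm$ is a multiple of $r$. This is where the congruence $\nu_D\equiv n$ is used. Also, $|X|\ge31n/32$.

The \emph{profile} $p(F)\in\Z_+^\TT$ of a factor $F$ counts its sets of each type, with multiplicity. Every point is covered by $D$ of the matchings, so $p(F)$ is regular of degree $D$. Our formulation has one variable for each factor, and only asks that the number of sets of each type be correct:
\begin{align}
 & \sum_Fp(F)_\tau\,x_F=b_\tau, & \forall~~\tau\in\TT \label{IP1}\\
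 & x_F\in\Z_+, & \forall~~\text{factors}~F \label{IP2}
\end{align}

The next result shows that repeated sets are harmless. Its proof is the flow argument for Baranyai's theorem \cite{BARANYAI,BS}, applied to a ground set with several classes.

\begin{prop} \label{CORRECT}
If \eqref{IP1}--\eqref{IP2} is feasible, then the conclusion of Theorem \ref{ASSEMBLY} holds.
\end{prop}
\begin{proof}
Take $x_F$ copies of each factor $F$. By \eqref{REG}, their degrees add up to $d$. Enumerate all their matchings, and let $X_j$ be the union of classes covered by the $j$th one. We first replace each matching by another perfect matching of the same set $X_j$, so that every $r$-set is used exactly once.

For $U\subseteq[n]$, let $n'_s\doteq|Y_s\setminus U|$. A \emph{partial set} is a pair $(A,\rho)$ with $A\subseteq U$, $\rho\in\Z_+^{\{0,\ldots,k\}}$ and $|A|+\sum_s\rho_s=r$. By induction on $|U|$, we construct lists $\LL_j$ of partial sets such that:
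\begin{enumerate}
\item[(i)] the sets $A$ in $\LL_j$ are pairwise disjoint and their union is $X_j\cap U$,
\item[(ii)] the sum of $\rho_s$ over $\LL_j$ is $n'_s$ if $Y_s\subseteq X_j$, and $0$ otherwise,
\item[(iii)] each partial set $(A,\rho)$ occurs $\prod_s\binom{n'_s}{\rho_s}$ times in all the lists together.
\end{enumerate}
For $U=\emptyset$, replace each set of type $\tau$ by $(\emptyset,\tau)$. Condition (iii) is then \eqref{IP1}.

To add a point $v\in Y_s\setminus U$, form a matrix with a row for each list and a column for each partial set. Its entry is $\rho_s/n'_s$ times the number of occurrences of $(A,\rho)$ in $\LL_j$. By (ii), the sum of row $j$ is $1$ if $v\in X_j$, and $0$ otherwise. By (iii), the sum of column $(A,\rho)$ is the integer
$$\binom{n'_s-1}{\rho_s-1}\prod_{t\ne s}\binom{n'_t}{\rho_t},$$
which is $0$ if $\rho_s=0$. By the integrality theorem for flows, there is a nonnegative integer matrix with the same row and column sums that vanishes wherever the first one does. It selects one partial set $(A,\rho)$, with $\rho_s\ge1$, from each list such that $v\in X_j$. In the selected occurrence, add $v$ to $A$ and decrease $\rho_s$ by one. Conditions (i) and (ii) are preserved, and (iii) follows from Pascal's rule. For $U=[n]$, the lists are the desired matchings.

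For each copy of a factor, the sets in its new matchings form one part of the partition. Let $D$ be its degree. Send the sets of the matching associated with an edge $e$ of $H_D$ to $e$. Send the sets of the $a$th free matching to the $a$th edge through some fixed point of $H_D$. Two distinct intersecting sets of the part lie in different matchings. Either both matchings are free, or they are associated with two edges that share a point. In both cases, the images are adjacent in $L(H_D)$.
\end{proof}

\section{Obtaining an integer solution} \label{SSOLVE}

We first solve the linear relaxation, with some room to spare. We then round the solution and repair the error with sets reserved in advance, in the spirit of the absorbing method \cite{RRS}.

\subsection{The linear relaxation}

Identify each of $Y_1,\ldots,Y_k$ with $[m]$. The permutations of these $k$ classes then act on points, types and factors. An orbit of types is called a \emph{shape}, and $y\in\R^\TT$ is \emph{symmetric} if it is constant on each shape. For a shape $\sigma$, let $y(\sigma)\doteq\sum_{\tau\in\sigma}y_\tau$, and let $\sigma_0$ be the common value of $\tau_0$ on $\sigma$. There are exactly two transversal shapes, one with $\sigma_0=0$ and one with $\sigma_0=1$. Let $\Sigma$ be the set of the remaining shapes.

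\begin{prop} \label{RELAX}
If $y$ is symmetric and regular, and $b/2\le y\le b$, then $y$ is a nonnegative combination of profiles of factors of degree $3r$.
\end{prop}
\begin{proof}
Let $\delta\ge d/2$ be the degree of $y$, and put $u_\sigma\doteq y(\sigma)/\delta\le2b(\sigma)/d$. We construct a random factor whose expected profile is $(3r/\delta)y$.

Fix a point and draw $r-1$ further distinct points at random. Any two of these $r$ points lie in a common class with probability at most $2m/(n-2)\le2/k$. So at most $r^2d/k\le d/32$ of the sets through a given point are not transversal. Summing over the points of $[n]$ and of $Y_0$, respectively, we get
\begin{equation} \label{FEW}
r\sum_{\sigma\in\Sigma}u_\sigma\le\frac n{16},\qquad\sum_{\sigma\in\Sigma}\sigma_0u_\sigma\le\frac{n_0}{16}.
\end{equation}

For $j=0,\ldots,r$, let $w_j$ be the sum of $u_\sigma$ over the shapes $\sigma\in\Sigma$ with $\sigma_0=j$. Pick a random integer in $\{\lfloor w_j\rfloor,\lceil w_j\rceil\}$ with mean $w_j$, and draw that many of those shapes independently, with probabilities $u_\sigma/w_j$. Each $\sigma\in\Sigma$ is drawn $u_\sigma$ times on average. By \eqref{SIZES} and \eqref{FEW}, disjoint sets with the drawn shapes always need at most $n/16+r(r+1)\le n/8$ points in total, and at most $n_0/16+r^2\le n_0$ points of $Y_0$.

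Fix an injection $\varphi$ for $H_{3r}$, and place such sets inside $X$, one at a time. More than $3n/4$ points of $X$ are unused at every moment. Hence, at least $r$ classes of $X$ other than $Y_0$ have $r$ or more unused points, since otherwise at most $2m+rm+kr<3n/4$ points would be unused. So the next set can always be placed.

At the end, there are $rg$ unused points in $X$, for an integer $g\ge3n/(4r)\ge2m$. List them class by class, and group those whose positions are congruent modulo $g$. No class has more than $g$ points, so the groups are transversal $r$-sets. This completes a perfect matching of $X$. Use it for all $3r$ free matchings, choose the other matchings of the factor arbitrarily, and apply a uniformly random permutation of $Y_1,\ldots,Y_k$.

The expected profile $\bar p$ is symmetric and regular of degree $3r$, and $\bar p(\sigma)=3ru_\sigma$ for $\sigma\in\Sigma$. Thus, $\bar p-(3r/\delta)y$ is symmetric, regular of degree $0$, and supported on the two transversal shapes. Equation \eqref{REG} for $s=0$ shows that it vanishes on the one with $\sigma_0=1$. Its entries add up to $0$, so it also vanishes on the other one.
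\end{proof}

\subsection{Rounding}

The following result, together with Proposition \ref{CORRECT}, proves Theorem \ref{ASSEMBLY}.

\begin{prop} \label{ROUND}
The system \eqref{IP1}--\eqref{IP2} is feasible.
\end{prop}
\begin{proof}
Let $\eta\doteq\lfloor m/(2r)\rfloor$ and $\theta\doteq k^2T^3$.

\medskip
\noindent\emph{Reserving pairs}. For $\kappa=(\tau,\tau')\in\TT^2$, let $\FF_\kappa$ be the set of factors of degree $3r$ whose first free matching contains $2\eta$ distinct sets that can be arranged in $\eta$ pairs of types $(\tau,\tau')$. This set is not empty. Indeed, $\varphi$ can avoid the at most $2r$ classes used by $\tau$ and $\tau'$, the pairs need at most $2r\eta\le m$ points of each class, and the matching can be completed arbitrarily.

Let $a_\kappa$ be $\theta$ times the average profile of the members of $\FF_\kappa$, and let $a\doteq\sum_\kappa a_\kappa$. The vector $a$ is regular. It is also symmetric, because a permutation of the classes permutes the sets $\FF_\kappa$. By \eqref{SIZES} and \eqref{COUNTS}, the sum of its entries is
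$$3n\theta T^2=3nk^2T^5\le6mk^{5r+3}\le\frac m{2r}\,k^{14(r-1)}\le\frac12\Bigl(\frac mr\Bigr)^r,$$
where we used $n\le2km$, $12r\le k$ and $5r+4\le14(r-1)$. Hence, $0\le a\le b/2$, and Proposition \ref{RELAX} applies to $y\doteq b-a$.

\medskip
\noindent\emph{Rounding down}. We have $b=y+\sum_\kappa a_\kappa$. By Carath\'eodory's theorem for cones, each of these $T^2+1$ summands is a nonnegative combination of at most $T$ profiles of factors of degree $3r$. For $a_\kappa$, the factors can be taken from $\FF_\kappa$, and comparing degrees shows that the coefficients add up to $\theta$.

Round down every coefficient, list the factors with the resulting multiplicities, and delete one member of the list. For each $\kappa$, at least $\theta-T-1$ members come from $a_\kappa$, and we reserve their pairs for $\kappa$. The total profile of the list is $b-z$, where $z$ is a nonnegative integer vector, regular of a degree $\Delta$ such that
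$$3r\le\Delta\le3r(T^3+T+1)\le6rT^3,\qquad\Delta\equiv d\pmod{3r}.$$
Since $nd=r\binom nr$, we have $r\mid n\Delta$. So $\Delta$ is the sum of an element of $\DD$ and some copies of $3r$. Append arbitrary factors of these degrees to the list. The total profile becomes $b-z+z'$, where $z'$ is also a nonnegative integer vector that is regular of degree $\Delta$.

\medskip
\noindent\emph{Repairing the error}. Write a type $\tau$ as a block of $r$ letters in which $s$ occurs $\tau_s$ times. Concatenating $z'_\tau$ such blocks for each $\tau$ gives a word of length $\Delta n$, and $z$ gives a second word in the same way. By \eqref{REG}, each letter $s$ occurs $\Delta n_s$ times in both. So at most $\Delta n$ transpositions of letters turn the first word into the second one.

A transposition inside a block changes no type. A transposition between two blocks replaces their types $\tau,\tau'$ by types $\tilde\tau,\tilde\tau'$ with the same sum. For each transposition of this kind, take an unused pair reserved for $(\tau,\tau')$, and split its union into two sets of types $\tilde\tau$ and $\tilde\tau'$. The free matching that contained the pair remains a perfect matching of the same set, so we still have a factor. There are enough reserved pairs for each $\kappa$, because $k\ge32r^2$ implies
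$$(\theta-T-1)\eta\ge(k^2-2)T^3\frac m{4r}\ge6rT^3(k+2)m\ge\Delta n.$$
Altogether, these changes add $z-z'$ to the total profile, which becomes $b$.
\end{proof}

\subsection{Proof of Theorem \ref{MAIN}}

Let $\nu\doteq1000r^6$ and $c\doteq336$. As $32\nu\le2^{15}r^6\le r^{21}$, every $n\ge r^c$ satisfies $n\ge(32\nu)^{16}$. Fix one of the three families $\Gamma_D$. By Corollary \ref{SMALL} and Theorem \ref{ASSEMBLY}, the $r$-sets have a partition $C_1,\ldots,C_\ell$ with $L(C_j)\to\Gamma_{D_j}$ and $\sum_jD_j=d$.

For (a), take $\Gamma_D=\Omega_D$ and write $\R^d$ as the orthogonal sum of the spaces $\R^{D_j}$. Give each $A\in C_j$ a unit vector on its line in the $j$th summand. Distinct intersecting sets receive orthogonal vectors, whether or not they are in the same part. So the $d$ sets through a point receive an orthonormal basis.

For (b), take $\Gamma_D=\Pi_D$ and split the $d$ colors into groups of sizes $D_j$. Give each $A\in C_j$ its tuple of projections on the $j$th group, and the zero projection on the other colors. This is a quantum coloring of $\Kc$ on $\R^{3r}$.

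For (c), take $\Gamma_D=\Lambda_D^\F$ and write $\F^d$ as the direct sum of the spaces $\F^{D_j}$. Each $A\in C_j$ receives an idempotent $v_Aw_A^\top$, with $v_A$ and $w_A$ in the $j$th summand. The matrix $M_{AB}\doteq w_A^\top v_B$ has unit diagonal, vanishes on distinct intersecting sets, and has rank at most $d$.

The matching lower bounds were noted in Subsection \ref{SDEFS}. \qed

\section{Conclusions} \label{SCONCLU}

For $n\ge r^c$, the divisibility condition in Baranyai's theorem disappears when colors are replaced by vectors or projections. This determines the orthogonal rank and the quantum chromatic number of $\Kc$, and the Haemers bound of $K_{n,r}$ in every characteristic not dividing $r$. Theorem \ref{ASSEMBLY} is independent of these parameters, and it can be used for any other one that is monotone under homomorphisms and subadditive under joins, provided suitable small $r$-graphs exist.

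Two questions remain. First, our constant $c$ is large, and we have not tried to optimize it. Proposition \ref{OBSTR} rules out $2r<n<3r$ in characteristic zero, and we do not know whether $h^{\mathbb{C}}(K_{n,r})=d$ for all $n\ge3r$. Second, for $n\ge r^c$ we have determined $\mr^\R(K_{n,r};V)$ only up to the additive term $2\binom{2r}{r}$. Proposition \ref{CHARP} removes this term over suitable prime fields, and we do not know whether it can be removed over $\R$.

\end{document}
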